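# A sequential Metropolis EM algorithm and the number of imputations needed for global maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Metropolis EM (MEM) algorithm of Gaetan and Yao finds a global maximum of an incomplete-data likelihood. Its guarantee requires logarithmic cooling, under which the invariant law still has spread of order $(\log N)^{-1/2}$ after $N$ imputations. We replace its acceptance step by a gambler's ruin whose steps are small MEM tests. The acceptance probability then depends only on the observed likelihood ratio, which is never evaluated, and the cooling can be geometric.

Suppose that the parameter lies in a cube and that the Bhattacharyya distance between imputation laws is at most a multiple of the $\alpha$-th power of the parameter distance, with $\alpha\le2$. Suppose also that the log-likelihood falls like the $\kappa$-th power of the distance to a thin (for instance finite) set of global maximizers, with $\kappa\ge\max(1,\alpha)$. Then, whatever the local maxima, the algorithm comes within $O_P(N^{-1/(2\kappa-\alpha)})$ of that set. This is the root-$N$ rate in regular models. The rate is minimax among algorithms that use the model only through imputations and complete-data likelihood ratios. A version with no tuning parameter attains it up to logarithms, even when the imputations come from a Markov sampler that converges geometrically, uniformly in the parameter.

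Keywords: Incomplete data, Simulated annealing, Sequential test, Minimax rate.

## 1 Introduction

In many statistical models the likelihood is an integral that cannot be computed, although the unobserved variables can be simulated given the data. Stochastic versions of the EM algorithm (Dempster *et al.*, 1977) maximize the likelihood from such simulations. When there are several modes, one wants to know whether an algorithm finds the highest and how many simulations this takes.

The observed data $y$ are fixed throughout and are dropped from the notation. Let $f(z;\theta)\ge0$ be the complete-data density, as a measurable function of the missing data $z$ and the parameter $\theta\in\Theta$. Put

$$g(\theta)=\int f(z;\theta)\,dz,\qquad \ell(\theta)=\log g(\theta),\qquad h(z|\theta)=f(z;\theta)/g(\theta),$$

where $0<g(\theta)<\infty$. An *imputation at $\theta$* is a draw from $h(\cdot|\theta)$. We measure the cost of an algorithm by the total number $N$ of imputations.

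Gaetan and Yao (2002) showed that imputations suffice for global maximization. Their MEM algorithm draws $m$ imputations at the current value and applies a Metropolis rule to the product of the complete-data likelihood ratios. The invariant density is proportional to $g^m$, so increasing $m$ amounts to simulated annealing. Their convergence theorem allows $m$ to grow only like the logarithm of the iteration number. Near a nondegenerate maximum $g^m$ has spread $m^{-1/2}$. The temperature needed for precision $\delta$ is therefore reached only after a number of iterations exponential in $\delta^{-2}$.

The aim of this paper is to determine the true cost of global maximization by imputation and to attain it with an annealing algorithm. In MEM, the integer $m$ is both the inverse temperature and the size of a single test. We separate these two roles by chaining small tests into a random walk. Under Hypotheses 1 and 2 below, which involve a continuity exponent $\alpha$ and a growth exponent $\kappa$, we prove that

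$$\delta^{-(2\kappa-\alpha)}\tag{1·1}$$

imputations are sufficient, and in the worst case necessary, up to constant factors, to locate a global maximizer within $\delta$. For regular models this is $\delta^{-2}$. We assume no concavity, no differentiability, no common support and no moment condition on likelihood ratios. The dimension is fixed, and our constants grow exponentially with it.

Section 2 reviews earlier algorithms and the ideas that we borrow. Section 3 defines the new algorithm and finds its invariant law. Section 4 proves the upper bound, its adaptive version and the lower bound. Section 5 checks the hypotheses in three examples.

## 2 Earlier stochastic algorithms

**Local algorithms**

The SEM, MCEM and SAEM algorithms (Celeux and Diebolt, 1985; Wei and Tanner, 1990; Delyon *et al.*, 1999) replace the E-step by imputations. Their convergence theory concerns stationary points or local maxima; see Fort and Moulines (2003) and the review of Ruth (2024). Recent quantitative bounds for EM and its particle versions assume strong log-concavity (Akyildiz *et al.*, 2023) or a logarithmic Sobolev inequality (Caprio and Johansen, 2024). Both conditions exclude spurious local maxima.

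**Annealing by replication**

Besides MEM, powers of the likelihood are obtained by replicating the missing data in Doucet *et al.* (2002), Jacquier *et al.* (2007), Lele *et al.* (2007) and Johansen *et al.* (2008). We know of no result for these methods that gives the optimal number of imputations for a multimodal likelihood.

**Monte Carlo maximum likelihood**

The whole function $g$ can be estimated by importance sampling and then maximized. Geyer (1994) proves consistency and asymptotic normality, so the root-$N$ rate is known for smooth models in which one importance law dominates every $h(\cdot|\theta)$ with sufficiently integrable weights. With imputations at a fixed parameter value, however, the required $N$ can grow exponentially with the sample size (Cappé *et al.*, 2002), and the method can fail altogether when the support depends on $\theta$. Our bounds are non-asymptotic and cover such models. Corollary 1 gives conditions under which they are linear in the sample size.

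**Annealing with an unknown objective**

Annealing with estimated energies is studied by Gelfand and Mitter (1989) and Bouttier and Gavra (2019). Rubenthaler *et al.* (2009) use a heavy-tailed acceptance function and approximations of the likelihood to make the probability of a fixed error decrease algebraically. Ball *et al.* (2018) obtain exact detailed balance from a sequential rule when the noise is Gaussian with known variance. Gonçalves *et al.* (2017) simulate the acceptance rule of Barker (1965) from two coins whose odds are a known multiple of the target ratio.

Our rule is related to the last two. Its coins come from Lemma 1 of Gaetan and Yao, and its stopping rule is the sequential test of Wald (1947). Searching all scales to adapt to an unknown smoothness is also an established idea in global optimization (Munos, 2011).

## 3 A sequential version of the MEM algorithm

Fix $\theta,\theta'$ and write

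$$x=\ell(\theta')-\ell(\theta),\qquad \rho=\rho(\theta,\theta')=\int\sqrt{h(z|\theta)h(z|\theta')}\,dz .$$

The *MEM test of size $j$ from $\theta$ to $\theta'$* draws independent imputations $Z_1,\dots,Z_j$ at $\theta$ and succeeds with probability $1\wedge\prod_l f(Z_l;\theta')/f(Z_l;\theta)$. Its overall success probability is

$$a_j(\theta,\theta')=g(\theta)^{-j}\int\Big[\prod_{l=1}^jf(z_l;\theta)\wedge\prod_{l=1}^jf(z_l;\theta')\Big]dz_1\cdots dz_j .\tag{3·1}$$

The integral is symmetric in $\theta$ and $\theta'$, which gives the identity of Gaetan and Yao,

$$a_j(\theta,\theta')=e^{jx}a_j(\theta',\theta).\tag{3·2}$$

Bounding the minimum in (3·1) by the geometric mean gives $a_j(\theta,\theta')\le(e^{x/2}\rho)^j$. A large test may therefore reject a better parameter value almost always. The following procedure avoids large tests between distant points. Let $\gamma\le\beta$ be positive integers, both multiples of $j$.

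**The duel $(\beta,\gamma,j)$ between $\theta$ and $\theta'$:**

1. Set the lead to $0$.
2. Toss a fair coin and use fresh imputations as follows.
   - On heads, run the MEM test of size $j$ from $\theta$ to $\theta'$. If it succeeds, add $j$ to the lead.
   - On tails, run the test from $\theta'$ to $\theta$. If it succeeds, subtract $j$ from the lead.
3. Accept $\theta'$ if the lead equals $\beta$, and reject it if the lead equals $-\gamma$. Otherwise repeat Step 2.

**Lemma 1** *If $\rho>0$, the duel ends almost surely and accepts with probability*

$$A(x)=\frac{1-e^{-\gamma x}}{1-e^{-(\beta+\gamma)x}},\qquad A(0)=\frac{\gamma}{\beta+\gamma}.\tag{3·3}$$

*In particular $A(x)=e^{\beta x}A(-x)$. If $\rho>0$ for all pairs, a symmetric proposal followed by a duel is therefore reversible with respect to $g(\theta)^\beta d\theta$. If $\gamma=\beta$, the verdict of the duel is independent of its duration.*

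*Proof.* In one round the lead goes up with probability $p_+=a_j(\theta,\theta')/2$ and down with probability $p_-=a_j(\theta',\theta)/2$. Both are positive, so the duel ends. By (3·2), $p_+=e^{jx}p_-$, and hence $\exp(-x\cdot\text{lead})$ is a martingale. Optional stopping gives $Ae^{-\beta x}+(1-A)e^{\gamma x}=1$, which is (3·3) for $x\ne0$. For $x=0$ the lead itself is a martingale. The identity $A(x)=e^{\beta x}A(-x)$ follows from (3·3) and is the detailed balance condition.

Let $\gamma=\beta$. Changing all signs maps the accepting paths of a given duration bijectively onto the rejecting paths of that duration. It divides the probability of each path by $e^{\beta x}$. The odds of acceptance thus do not depend on the duration. ∎

The probability (3·3) involves neither $j$ nor the law of the missing data. These affect only the running time. We shall use two consequences of (3·3):

$$A(x)\le e^{\beta x}\quad\text{for all }x,\qquad A(x)\ge1-e^{-\gamma x}\quad\text{for }x>0.\tag{3·4}$$

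From now on $\Theta=[0,1]^p$ and $|\cdot|$ is the maximum norm. Any box can be rescaled to this case. An *attempt of radius $r$* proposes $\theta'$ uniformly in $\theta+[-r,r]^p$. A proposal outside $\Theta$ is rejected at no cost, and any other proposal is decided by a duel.

Given exponents $\alpha\le\kappa$, set

$$\beta_i=2^{\lceil\kappa i\rceil},\qquad j_i=2^{\lfloor\alpha i\rfloor},\qquad n_u=\lceil2^{u/5}\rceil .$$

For regular models one takes $\alpha=\kappa=2$, so that $\beta_i=j_i=4^i$.

**The sequential MEM algorithm:**

1. Choose any starting value.
2. At stage $t=0,1,2,\dots$, run the blocks $i=0,1,\dots,t$ in this order. Block $i$ consists of $n_{t-i}$ attempts of radius $2^{-i}$, each decided by the duel $(\beta_t,\beta_i,j_i)$.
3. Let $\theta_t$ be the current value at the end of stage $t$, and $N_t$ the number of imputations used so far.

Every attempt of stage $t$ leaves $g^{\beta_t}d\theta$ invariant. The lower barrier $\beta_i$ is small for long jumps, so that bad long jumps are rejected cheaply.

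## 4 Convergence of the sequential MEM algorithm

We assume that $\ell$ attains its maximum on a closed set $\Theta^*$. Let $d(\theta)$ be the distance from $\theta$ to $\Theta^*$, and let $H(\theta)=\max\ell-\ell(\theta)$ be the energy.

**Hypothesis 1** *For some $\alpha\in(0,2]$ and $L>0$, we have $\rho(\theta,\theta')\ge\exp(-L|\theta-\theta'|^\alpha)$ for all $\theta,\theta'\in\Theta$.*

**Hypothesis 2** *For some $\kappa\ge\max(1,\alpha)$, $c>0$ and $K\ge1$:*

(a) *$c\,d(\theta)^\kappa\le H(\theta)\le Kc\,d(\theta)^\kappa$ on $\Theta$;*

(b) *for $\theta\in\Theta$ and $0<s\le r\le1$, a uniform point of $\theta+[-r,r]^p$ lies within distance $s$ of $\Theta^*$ with probability at most $Ks/r$.*

*Remark 1.* Suppose that $f>0$ and that $\theta\mapsto\sqrt{h(\cdot|\theta)}$ is continuously differentiable in $L^2$. Then $1-\rho=O(|\theta-\theta'|^2)$ and $\rho$ is bounded away from zero, so Hypothesis 1 holds with $\alpha=2$.

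If $\ell$ is continuous and has finitely many global maximizers, all interior and nondegenerate, then Hypothesis 2 holds with $\kappa=2$ by compactness. This is the assumption made on $\ell$ by Gaetan and Yao. Condition (b) also allows compact $C^1$ submanifolds of positive codimension, which arise in unidentified models. The number of local maxima is unrestricted. ∎

Unless stated otherwise, $C$ denotes a positive constant that may change from line to line. It depends only on $p,\alpha,\kappa,L,K$ and a positive lower bound for $c$.

### 4·1 *The cost of a duel*

**Lemma 2** *Let $\rho>0$. The expected number $M$ of imputations in the duel $(\beta,\gamma,j)$ satisfies*

$$M\le16\,\rho^{-2j}\,\beta\gamma/j\qquad\text{for all }x,\tag{4·1}$$

$$M\le4\,\rho^{-2j}\,\gamma\Big(1+\frac{2}{j|x|}\Big)\qquad\text{for }x<0.\tag{4·2}$$

*Proof.* Let $P$ and $P'$ be the densities of $j$ independent imputations at $\theta$ and $\theta'$. By (3·1), the larger of $a_j(\theta,\theta')$ and $a_j(\theta',\theta)$ is at least $\int P\wedge P'$. The Cauchy–Schwarz inequality gives

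$$\rho^{2j}=\Big(\int\sqrt{PP'}\Big)^2\le\int(P\wedge P')\int(P\vee P')\le2\int P\wedge P'.$$

So each round changes the lead with probability at least $\rho^{2j}/4$. If $\sigma$ is the number of such rounds, Wald's identity yields $M\le4\rho^{-2j}j\,E\sigma$.

Observed at these rounds, the lead divided by $j$ is a simple random walk $S$ with drift $\mu=\tanh(jx/2)$. It is stopped at $B=\beta/j$ or at $-G=-\gamma/j$, where $G\le B$. A second use of Wald's identity gives

$$\mu\,E\sigma=A(x)(B+G)-G.\tag{4·3}$$

If $x\le0$, each step increases $(B-S)^2$ by $1-2\mu(B-S)\ge1$ in conditional mean. Hence $E\sigma\le(B+G)^2-B^2\le3BG$.

If $x>0$, the inequality $1/(1-e^{-u})\le1+1/u$ gives

$$A(x)\le(1-e^{-\gamma x})+\frac{G}{B+G}\le G(1-e^{-jx})+\frac{G}{B+G}\le2G\mu+\frac{G}{B+G}.$$

By (4·3), $E\sigma\le2G(B+G)\le4BG$. This proves (4·1).

Finally, for $x<0$, (4·3) gives $E\sigma\le G/|\mu|\le G\{1+2/(j|x|)\}$, which proves (4·2). ∎

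Under Hypothesis 1, $\rho^{-2j}\le e^{2L}$ in every attempt of radius $r$ with $j\le r^{-\alpha}$.

### 4·2 *Estimates for one block*

The *loss* of an attempt is the positive part of the change it produces in $H$. By (3·4), the loss $W$ satisfies $E(e^{\beta W/2}\mid\text{past})\le2$. Therefore, for any $n$ consecutive attempts with upper barriers at least $\beta$,

$$P(\text{total loss}>w)\le2^ne^{-\beta w/2}.\tag{4·4}$$

Define the energy levels $e_i=\tfrac c2\,2^{-\kappa(i+1)}$. By Hypothesis 2(a), $H\le2e_i$ implies $d\le2^{-(i+1)}$.

**Lemma 3** *Assume Hypotheses 1 and 2. Consider $n$ attempts of radius $2^{-i}$ with acceptance probability (3·3), where $\beta\ge\gamma\ge2^{\kappa i}$. Suppose that $i=0$, or that the initial point has $H\le e_i$. Then the final point has $H>e_{i+1}$ with probability at most*

$$e^{-n/C}+2^n\exp(-\beta2^{-\kappa i}/C).$$

*Proof.* Put $\lambda=(8K)^{-1/\kappa}/4$. Every point of $\Theta$ within $\lambda2^{-i}$ of $\Theta^*$ has $H\le e_{i+1}/4$.

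Consider an attempt from a point $\theta$ with $H(\theta)>e_{i+1}/2$, and with $H(\theta)\le2e_i$ if $i\ge1$. Let $\theta^*$ be a maximizer nearest to $\theta$. The set $\{\theta'\in\Theta:|\theta'-\theta^*|\le\lambda2^{-i}\}$ lies in the proposal cube and has volume at least $(\lambda2^{-i})^p$. A proposal in this set has $x\ge e_{i+1}/4$. By (3·4), the attempt reaches $\{H\le e_{i+1}/2\}$ with probability at least

$$q=(\lambda/2)^p\{1-\exp(-c\,4^{-\kappa}/8)\}.$$

By (4·4), the total loss exceeds $e_{i+1}/2$ with probability at most $2^n\exp(-\beta e_{i+1}/4)$. Suppose that it does not. If the chain visits $\{H\le e_{i+1}/2\}$, it then ends with $H\le e_{i+1}$. If it never visits this set, all $n$ attempts are of the kind just considered and all fail to reach the set. That event has probability at most $(1-q)^n$. ∎

*Remark 2.* Convergence without a rate needs only $\rho>0$ for all pairs. Let $\Theta$ be any measurable space, draw independent proposals from a probability measure $\nu$, and use duels $(b_k,b_k,1)$ for an arbitrary sequence of integers $b_k\to\infty$.

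Take $l<l'<\operatorname{ess\,sup}_\nu\ell$ and put $q=\nu(\ell>l')$. During the $n$ steps preceding time $k$, the chain visits $\{\ell>l'\}$ with probability at least $1-(1-q/2)^n$. For fixed $n$, (4·4) shows that the loss in these steps exceeds $l'-l$ with probability tending to zero. So the log-likelihood at time $k$ exceeds $l$ with probability tending to one. For a computable objective, this freedom in the schedule is due to Bélisle (1992). ∎

### 4·3 *The rate of convergence*

**Theorem 1** *Assume Hypotheses 1 and 2, and run the sequential MEM algorithm with the exponents $\alpha,\kappa$ and exact imputations. For every starting value, every $t\ge0$ and every $w>0$,*

$$P\{d(\theta_t)>w2^{-t}\}\le C\exp(-w^{1/5}/C),\tag{4·5}$$

$$EN_t\le C\,2^{(2\kappa-\alpha)t}.\tag{4·6}$$

*In particular $d(\theta_t)\to0$ almost surely and $d(\theta_t)=O_P(N_t^{-1/(2\kappa-\alpha)})$.*

*Proof.* We call $u=t-i$ the *offset* of block $i$ in stage $t$. Offsets decrease during a stage.

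*Precision.* We argue from an arbitrary state at the start of stage $t$. Fix $0\le u\le t$ and put $i=t-u$. For a block of offset $v$ we have $\beta_t2^{-\kappa(t-v)}\ge2^v$. Applying Lemma 3 successively to the blocks $0,\dots,i$ shows that $H\le e_{i+1}$ at the end of block $i$, except with probability at most

$$\sum_{v\ge u}\{e^{-n_v/C}+2^{n_v}\exp(-2^v/C)\}\le C\exp(-2^{u/5}/C).$$

At most $C2^{u/5}$ attempts remain in the stage, and $\beta_te_{i+1}\ge2^u/C$. By (4·4), their total loss exceeds $e_{i+1}$ with probability at most $C\exp(-2^{u/5}/C)$.

Outside these two events, $H(\theta_t)\le2e_{i+1}$, and so $d(\theta_t)\le2^{u-t}$. For $u>t$ this last inequality is trivial. This proves (4·5) for $w=2^u$, and the general case follows by enlarging $C$.

*Cost.* Put $\Lambda_t=2^{(2\kappa-\alpha)t}$. Since $\alpha\le\kappa$, (4·1) bounds the conditional expected cost of every attempt of stage $t$ by

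$$C\beta_t\beta_i/j_i\le C\Lambda_t.\tag{4·7}$$

This settles stage $0$. For $t\ge1$ we show that attempts of large offset are usually much cheaper.

Let $s_v=2^{v/2-t}$. Call an attempt of offset $v$ *clear* if it starts from a point with $H\le cs_v^\kappa/2$ and its proposal has $d(\theta')>s_v$. Whether an attempt is clear is determined before its duel. In a clear attempt with $\theta'\in\Theta$ we have $x\le-cs_v^\kappa/2$. By (3·4), a clear attempt is accepted with probability at most $\exp(-2^{v/2}/C)$. By (4·2), with $i=t-v$, its conditional expected cost is at most

$$C2^{\kappa i}+C2^{(\kappa-\alpha)i}\,2^{\kappa t-\kappa v/2}\le C\Lambda_t2^{-v/2}.\tag{4·8}$$

Fix $u$. By Hypothesis 2(a) and (4·5) for stage $t-1$,

$$P\{H(\theta_{t-1})>cs_u^\kappa/2\}\le C\exp(-2^{u/10}/C).$$

Outside this event, an attempt of offset $v\ge u$ made from $\theta_{t-1}$ is clear unless $d(\theta')\le s_v$. Its radius is $2^{v-t}$, so by Hypothesis 2(b) this exception has probability at most $K2^{-v/2}$.

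The chain stays at $\theta_{t-1}$ until the first acceptance. Hence the probability that some attempt of offset at least $u$ is accepted or is not clear is at most

$$C\exp(-2^{u/10}/C)+\sum_{v\ge u}n_v\{K2^{-v/2}+\exp(-2^{v/2}/C)\}\le C2^{-3u/10}.$$

Together with (4·7) and (4·8), this shows that each attempt of offset $u$ has expected cost at most $C\Lambda_t2^{-3u/10}$. The expected cost of stage $t$ is therefore at most

$$C\Lambda_t\sum_{u\ge0}n_u2^{-3u/10}\le C\Lambda_t.$$

Summing over the stages gives (4·6). The last two assertions follow from the Borel–Cantelli lemma and Markov's inequality. ∎

The algorithm does not use the constants $L,c,K$. The bounds contain the factor $e^{2L}$, however, and $L$ usually grows linearly with the sample size. For $\alpha=2$ this factor can be removed by passing through intermediate parameter values, as in annealed importance sampling (Neal, 2001; see also Andrieu *et al.*, 2018).

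**Corollary 1** *Assume Hypothesis 2 with $\kappa\ge2$, and replace Hypothesis 1 by $1-\rho(\theta,\theta')\le L|\theta-\theta'|^2$. Let $T=\lceil2L\rceil$ and $\theta^{(l)}=\theta+(l/T)(\theta'-\theta)$. In each duel, replace $f(\cdot;\theta)$ and $f(\cdot;\theta')$ by*

$$F(z_1,\dots,z_T)=\prod_{l=1}^Tf(z_l;\theta^{(l-1)}),\qquad F'(z_1,\dots,z_T)=\prod_{l=1}^Tf(z_l;\theta^{(l)}).$$

*Then the algorithm with $\alpha=2$ satisfies (4·5) and $EN_t\le CT\,2^{(2\kappa-2)t}$, with $C$ independent of $L$.*

*Proof.* Lemmas 1 and 2 apply to any two nonnegative integrable functions with overlapping supports. Here $\int F'/\int F=e^x$, and a draw from either normalized function costs $T$ imputations. The affinity of the normalized functions is

$$\prod_{l=1}^T\rho(\theta^{(l-1)},\theta^{(l)})\ge1-L|\theta-\theta'|^2/T\ge\exp(-|\theta-\theta'|^2).$$

The proof of Theorem 1 thus applies with $1$ in place of $L$. ∎

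*Remark 3.* Consider $n$ independent observations whose individual imputation laws satisfy $1-\rho\le L_0|\theta-\theta'|^2$. Then we may take $L=nL_0$. If $H/n$ satisfies Hypothesis 2 with $\kappa=2$ and constants free of $n$, precision $\delta$ costs $O(n\delta^{-2})$ imputations. This holds even though the barriers between modes may have height of order $n$. ∎

### 4·4 *Unknown exponents and approximate imputations*

The next version needs no information about the model.

**The adaptive algorithm:**

1. At stage $t=1,2,\dots$, for $i=0,\dots,t$ in this order, make $t$ attempts of radius $2^{-i}$.
2. To decide an attempt, start $t+1$ independent duels $(2^t,2^t,j)$, one for each $j=1,2,4,\dots,2^t$. Advance them in turn, by $2^t$ imputations per turn.
3. Adopt the verdict of the first duel to end. Reject if none has ended after $4^t$ turns each.

A test in which an approximate imputation makes the ratio undefined counts as a failure.

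**Theorem 2** *Assume Hypotheses 1 and 2. Suppose that each imputation of stage $t$ has, given the past, a law within total variation distance $\epsilon_t=O(16^{-t})$ of the required one. Let $\theta(N)$ be the current value of the adaptive algorithm at its $N$-th imputation. Then, for some constant $C$ and every starting value,*

$$d(\theta(N))=O\big(N^{-1/(2\kappa-\alpha)}(\log N)^C\big)\quad\text{almost surely.}$$

*This applies in particular if each imputation of stage $t$ is produced by $t^2$ steps of a Markov sampler that converges geometrically in total variation, uniformly in $\theta$. The same bound then holds with $N$ counting the steps of the sampler.*

*Proof.* In this proof $C$ may depend on the model, and $t$ is large. Consider the stages $t-1$ and $t$, from an arbitrary state.

*Reduction to exact duels.* Compare these stages with an ideal version that has exact imputations and no limit on the number of turns. By (4·1), the ideal duel with $j=1$ has expected cost at most $C4^t$. So an ideal attempt exceeds the limit with probability at most $C2^{-t}$. The two actual stages contain $2t^2$ attempts and at most $Ct^38^t$ imputations. The two versions can therefore be coupled to agree except with probability $O(t^32^{-t})$.

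We now work with the ideal version. By Lemma 1, each duel has a verdict independent of its duration, and the law of that verdict does not depend on $j$. Thus the first duel to end accepts with probability (3·3), with $\gamma=\beta$.

*Precision.* Let $I=\lfloor(t-1-3\log_2t)/\kappa\rfloor$. In the blocks $i\le I$ of stage $t-1$ we have $\beta2^{-\kappa i}\ge t^3$. By Lemma 3, $H\le e_{I+1}\le Ct^32^{-t}$ at the end of block $I$, except with probability $Ce^{-t/C}$.

By (4·4), the total loss in the two stages exceeds $t^32^{-t}$ with probability at most $2^{2t^2}e^{-t^3/4}$. So, except with probability $Ce^{-t/C}$,

$$H\le c\delta_t^\kappa\ \text{ throughout stage }t,\qquad\text{where }\delta_t=Ct^{3/\kappa}2^{-t/\kappa}\ge2^{-t/\kappa}.\tag{4·9}$$

*Cost.* Call an attempt of stage $t$ and radius $r$ *ordinary* if it starts with $H\le c\delta_t^\kappa$ and its proposal has $d(\theta')>rt^{-4}$. By (4·9) and Hypothesis 2(b), all attempts of the stage are ordinary except with probability $Ct^{-2}$.

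In an ordinary attempt, consider the duel whose $j$ is the largest power of two not exceeding $\min(2^t,r^{-\alpha})$. There are two cases.

- If $r\le2t^4\delta_t$, then (4·1) bounds its expected cost by $C4^t(2^{-t}+r^\alpha)$.
- If $r>2t^4\delta_t$, then $x\le-\frac c2(rt^{-4})^\kappa$ and $r\ge2^{-t/\kappa}$, so that $1/j\le2r^\alpha$. Now (4·2) gives the bound $C2^t(1+t^{4\kappa}r^{\alpha-\kappa})$.

Both bounds are at most $t^C2^{t(2-\alpha/\kappa)}$. The whole attempt costs at most $t+1$ times the sum of $2^t$ and the cost of this duel. By Markov's inequality, after enlarging $C$, stage $t$ costs at most $t^C2^{t(2-\alpha/\kappa)}$ except with probability $Ct^{-2}$.

*Conclusion.* All the exceptional probabilities are summable. Almost surely, then, (4·9) and the cost bound hold for the actual algorithm in all late stages. If the $N$-th imputation occurs in a late stage $t$, we obtain

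$$d(\theta(N))\le\delta_t,\qquad N\le t^C2^{t(2-\alpha/\kappa)}.$$

Hence $d(\theta(N))\le t^CN^{-1/(2\kappa-\alpha)}$, which proves the claim when $t\le2\log_2N$. When $t>2\log_2N$, we have directly $\delta_t\le2^{-t/(2\kappa)}\le N^{-1/(2\kappa-\alpha)}$.

For the Markov sampler, $\epsilon_t\le Ce^{-t^2/C}$. Counting its steps multiplies the cost of stage $t$ by $t^2$, and the same argument applies. ∎

### 4·5 *A lower bound*

Write $f(z;\theta)=\omega(z)k(z;\theta)$. An *imputation algorithm* is given the whole function $k$ but not the factor $\omega$. It may request imputations at adaptively chosen parameter values, use extra randomness, and stop when it wishes.

This definition covers every method that uses the model only through imputations and ratios $f(z;\theta')/f(z;\theta)$. With exact imputations, SEM, MCEM, SAEM, MEM and the algorithms above are all of this kind. Direct numerical integration of $f$ is not.

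**Theorem 3** *Let $0<\alpha\le2$, $\kappa\ge\max(1,\alpha)$ and $L>0$. For every sufficiently small $\delta>0$ there are two models, with the same function $k$, that have the following properties.*

1. *Each has a unique maximizer and satisfies Hypotheses 1 and 2, with $c=2^{-\kappa}$ and $K=3^\kappa$.*
2. *Suppose that, in both models, an imputation algorithm returns a point at distance less than $\delta$ from the maximizer with probability at least $3/4$. Then in at least one of them its expected number of imputations is at least $\delta^{-(2\kappa-\alpha)}/C$.*

*Here $C$ depends only on $\alpha,\kappa$ and $L$.*

*Proof.* We use Le Cam's two-point method (see Tsybakov, 2009). Translate $\Theta$ so that its centre is $0$, and let $\mathbf e$ be the first coordinate vector. For $\sigma=\pm1$ put

$$\chi(\theta)=1\wedge\tfrac12(3-|\theta|/\delta)^+,\qquad H_\sigma(\theta)=|\theta-\sigma\delta\chi(\theta)\mathbf e|^\kappa,\qquad g_\sigma=e^{-H_\sigma}.$$

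The map $\theta\mapsto\theta-\sigma\delta\chi(\theta)\mathbf e$ vanishes at $\sigma\delta\mathbf e$ and changes distances by a factor between $1/2$ and $3/2$. So $g_\sigma$ has the unique maximizer $\sigma\delta\mathbf e$ and satisfies Hypothesis 2 with the stated constants.

The difference $D=H_{-1}-H_1$ vanishes for $|\theta|\ge3\delta$. It is bounded by $(4\delta)^\kappa$ and is Lipschitz with constant $3\kappa(4\delta)^{\kappa-1}$. Since $\alpha\le2$,

$$|D(\theta)-D(\theta')|\le C_\kappa\delta^\kappa\min(1,|\theta-\theta'|/\delta)\le C_\kappa\delta^{\kappa-\alpha/2}|\theta-\theta'|^{\alpha/2}.$$

Let $\varepsilon=R\delta^{\kappa-\alpha/2}$, with $R$ to be chosen, and let $b=\varepsilon^{-1}\tanh(D/2)$. Then

$$|b(\theta)-b(\theta')|\le(C_\kappa/R)\,|\theta-\theta'|^{\alpha/2}.$$

For fixed $R$ and small $\delta$, both $\varepsilon$ and $|b|$ are at most $1/4$. For $z=\pm1$ define

$$k(z;\theta)=\tfrac12\{g_1(\theta)+g_{-1}(\theta)\}\{1+zb(\theta)\},\qquad\omega_\sigma(z)=\tfrac12(1+\sigma\varepsilon z).$$

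Because $\varepsilon b=(g_1-g_{-1})/(g_1+g_{-1})$, we have $\sum_z\omega_\sigma(z)k(z;\theta)=g_\sigma(\theta)$. The imputation law is given by

$$h_\sigma(1|\theta)=\frac{(1+\sigma\varepsilon)\{1+b(\theta)\}}{2\{1+\sigma\varepsilon b(\theta)\}}\in[1/4,3/4].$$

This is a Lipschitz function of $(\sigma\varepsilon,b)$. For two Bernoulli laws with parameters in $[1/4,3/4]$, both $-\log\rho$ and the Kullback–Leibler divergence are at most an absolute constant times the squared difference of the parameters. Hence Hypothesis 1 holds once $R=R(\kappa,L)$ is large enough. Moreover, the divergence between $h_1(\cdot|\theta)$ and $h_{-1}(\cdot|\theta)$ is at most $C\varepsilon^2$ for every $\theta$.

We may assume that the expected number $E_1N$ of imputations in the model $\sigma=1$ is finite. By the chain rule, the divergence between the laws of the stopped run in the two models is at most $C\varepsilon^2E_1N$. The event that the output has a positive first coordinate has probability at least $3/4$ when $\sigma=1$ and at most $1/4$ when $\sigma=-1$. The divergence is therefore at least $\frac12\log3$. Thus $E_1N\ge\varepsilon^{-2}/C$, as required. ∎

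Theorems 1 and 3 together establish the order (1·1).

## 5 Examples

The first two examples are those of Gaetan and Yao. We check the hypotheses analytically and report no simulations.

**Example 1: Student location**

The data $(-20,1,2,3)$ follow a Student law with $0.05$ degrees of freedom and location $\theta\in[-30,30]$. The likelihood has four local maxima. The highest, near $1.997$, is nondegenerate, so Hypothesis 2 holds with $\kappa=2$.

Given the data, the missing precisions are independent Gamma variables with shape $0.525$ and rates $\lambda_i(\theta)=\{0.05+(y_i-\theta)^2\}/2$. Since $|(\log\lambda_i)'|\le\sqrt{20}$, in the original units

$$-\log\rho(\theta,\theta')=0.525\sum_{i=1}^4\log\cosh\Big\{\tfrac12\log\frac{\lambda_i(\theta')}{\lambda_i(\theta)}\Big\}\le5.25\,(\theta-\theta')^2 .$$

Theorem 1 gives convergence to the global maximizer at the rate $N^{-1/2}$ from every starting value.

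**Example 2: a mixed logit-normal model**

Binary responses follow a logistic regression with independent $\mathcal N(0,\sigma^2)$ random intercepts. Restrict the regression coefficient and $\sigma^2$ to a compact box on which $\sigma^2>0$. The imputation densities are positive and smooth, with a Gaussian envelope and scores of at most quadratic growth. By Remark 1, Hypothesis 1 holds with $\alpha=2$.

Gaetan and Yao impute with the Markov sampler of McCulloch (1997), whereas their theorem assumes exact independent draws. This sampler updates each intercept by an independence Metropolis step with proposal $\mathcal N(0,\sigma^2)$. The ratio of target to proposal density is at most the reciprocal of the likelihood of the corresponding cluster, and so is bounded on the box. The sampler therefore converges geometrically, uniformly in $\theta$.

If the global maximizers are interior and nondegenerate, Theorem 2 gives an almost sure error $O(N^{-1/2}(\log N)^C)$ after $N$ sweeps of the sampler.

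**Example 3: a model in which EM cannot move**

Let $Y_i$ be $Z_i$ plus an independent Cauchy error, where the $Z_i$ are independent and uniform on $[\theta-1,\theta+1]$ and $\theta\in[0,1]$. The expected complete log-likelihood computed at $\theta$ equals $-\infty$ at every $\theta'\ne\theta$, so every point is a fixed point of EM. The complete-data score vanishes almost everywhere. The importance sampling estimate of $g(\theta')/g(\theta)$ from imputations at $\theta$ never exceeds one.

Given the data, $Z_i$ has a Cauchy law restricted to $[\theta-1,\theta+1]$. The intervals for $\theta$ and $\theta'$ both contain $[0,1]$, and they differ by a set of Cauchy mass $O(|\theta-\theta'|)$. Thus Hypothesis 1 holds with $\alpha=1$.

If the global maximizers are interior and nondegenerate, then $\kappa=2$ and Theorem 1 gives the rate $N^{-1/3}$. By Theorem 3, no imputation algorithm can guarantee a better rate over all models with these two exponents. The adaptive algorithm attains this rate, and those of the first two examples, up to logarithms without being told the exponents.
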